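\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{example}{Example}[section]
\newcommand{\tr}{^{\prime}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\Dv}{\mathcal{D}}
\newcommand{\bd}{\boldsymbol{\delta}}
\newcommand{\bt}{\tilde{\boldsymbol{\delta}}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bx}{\boldsymbol{\xi}}

\begin{document}

\title{Asynchronous iterative scaling for general log-linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Iterative scaling finds the distribution in a log-affine model that has prescribed mean-value parameters. Its convergence theorem assumes that every correction is computed from the current table. This paper removes that assumption for all non-negative design matrices, with or without the overall effect. The updates may come in any order, may read and write different cells at different times, and may have unbounded delays. For data with positive sufficient statistics, the procedure is proved to converge from every positive starting table under two conditions. The exponents used for each column must have an infinite sum. The total exponent applied to a cell from a reading up to the resulting correction must be at most $1/e$. If at most $d$ changes of the cell intervene, $1/e$ can be replaced by $(d/(d+1))^d$, and the case $d=0$ contains the known theorem. None of these constants can be increased. It is also shown that updating all columns with a common delay $d\geq1$ converges for all matrices with row sums at most one, all such data and all initial histories if and only if the exponent is at most $d^d/(d+1)^{d+1}$.
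\end{abstract}

\section{Introduction}

Log-linear models describe association in contingency tables and also underlie maximum entropy methods in language processing and image reconstruction. Such a model is often fitted by the generalized iterative scaling (GIS) of Darroch and Ratcliff (1972), which repeatedly multiplies each cell by powers of the ratios between prescribed and current margins. Klimova (2023) used a version of it, IPF($\gamma,\bx$), to generate distributions from a log-affine alternative in a Monte-Carlo power analysis. The main theorem of that paper states that IPF($\gamma,\bx$) converges when the row sums of the non-negative design matrix are at most one, whether or not the overall effect is present.

Several extensions of GIS are available. Curran and Clark (2003) showed that the row sums need not be equal. The columns may be processed in blocks (Censor and Segman, 1987; Byrne, 1996; von Lindheim and Steidl, 2023), and exact Bregman projections may be applied in an arbitrary order (Bauschke and Borwein, 1997). Rates of convergence were given by Raus, Elshiaty and Petra (2024) and, for two-way tables, by Wang (2026), among others. In all these results, a margin is computed from the very table to which the correction is applied. When several processors share a table, this requires them to wait for one another.

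General results on asynchronous optimization do not remove the requirement. The usual theory of delayed gradient steps relies on a Lipschitz constant of the gradient (Bertsekas and Tsitsiklis, 1989; Niu, Recht, R\'e and Wright, 2011), and the Poisson log-likelihood has no global one. Delay can also be tolerated by changing the algorithm so that it averages outdated iterates (Elsner, Koltracht and Neumann, 1990; Chraibi, Iutzeler, Malick and Rogozin, 2024). On the other hand, scaling algorithms with memory can cycle (Lemley, 2026).

This paper determines how much outdated information iterative scaling itself can absorb. The answer is given in terms of the \emph{load} of an update at a cell. This is the total exponent applied to the cell after the update reads it, up to and including the step at which the update corrects it. If all loads are at most $1/e$ and the exponents of each column have an infinite sum, the algorithm has the same limit as IPF($\gamma,\bx$). The condition is checked cell by cell and does not involve the data or the starting point. If at most $d$ changes of a cell intervene, the admissible load rises to $(d/(d+1))^d$. For $d=0$ this equals one, and the theorem of Klimova (2023) is recovered. Each of these bounds is best possible.

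The constants are familiar as the thresholds of oscillation for scalar linear delay equations (Erbe and Zhang, 1989; Gy\H{o}ri and Ladas, 1991). The contribution here is to show that they are also the exact thresholds of global convergence for a nonlinear procedure in arbitrary dimension. The link is an inequality for a single cell, which replaces the arithmetic--geometric mean inequality in the usual proof.

Section \ref{secNot} fixes the notation and recalls the known theorem. Section \ref{secAlg} describes the asynchronous algorithm and states its convergence, and Section \ref{secOpt} concerns the optimality of the bounds. An illustration follows in Section \ref{secEx}, and Section \ref{secCon} concludes. The proofs are in the Appendix.

\section{Background and notation}\label{secNot}

Let $\A=(a_{ij})$ be a non-negative $I\times J$ design matrix with columns $A_1,\dots,A_J$, and let the rows of $\mathbf D$ form a basis of the kernel of $\A\tr$. The entries of $\A$ need not be integers, its columns need not be independent, and $\boldsymbol 1$ need not belong to its column span. For an offset $\bx\in\mathbb R^I_{>0}$, the log-affine model consists of the positive tables $\bd$ with $\mathbf D\log\bd=\mathbf D\log\bx$.

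Fix $\gamma>0$ and $\bq\in\mathbb R^I_{\geq0}$. Throughout, the target margins
$$\bb=\gamma\A\tr\bq$$
are assumed to be positive. Write $\mathcal Z=\{\bz\in\mathbb R^I_{\geq0}:\A\tr\bz=\bb\}$, a set that contains $\gamma\bq$. The Bregman information divergence is
$$\Dv(\bz,\bd)=\sum_i\bigl(z_i\log(z_i/\delta_i)-z_i+\delta_i\bigr),\qquad 0\log0=0,$$
and the same symbol is used for scalar arguments.

Let $\|\A\|$ be the largest row sum of $\A$. The algorithm IPF($\gamma,\bx$) starts from a table $\bd^{(0)}$ in the model and iterates
\begin{equation}\label{sync}
\delta_i^{(t+1)}=\delta_i^{(t)}\prod_{j=1}^J\left[\frac{b_j}{A_j\tr\bd^{(t)}}\right]^{\eta a_{ij}},\qquad \eta=1/\|\A\|.
\end{equation}
By the theorem in the Appendix of Klimova (2023), the sequence converges to the unique solution of
\begin{equation}\label{system}
\mbox{(i)}\ \ \A\tr\bd^*=\gamma\A\tr\bq,\qquad\mbox{(ii)}\ \ \mathbf D\log\bd^*=\mathbf D\log\bx.
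\end{equation}
Equation (ii) presupposes that $\mathcal Z$ contains a positive vector. The case when it does not is also treated below.

With $\gamma=1$ and $\bx=\boldsymbol 1$, the solution of (\ref{system}) is the maximum likelihood estimate (MLE) under Poisson sampling. It is also the MLE under multinomial sampling if the overall effect is present. Without the overall effect, $\gamma$ has to be adjusted until the solution sums to one, as in the G-IPF procedure of Klimova and Rudas (2015) and Klimova (2023).

\begin{example}\label{exVac}
The model of repeated vaccination in Klimova (2023) has the design matrix
$$\A\tr=\begin{pmatrix}3&2&1&0\\0&1&1&1\end{pmatrix}$$
and no overall effect. Cells 2 and 3 enter both margins. If two processors fit one margin each, either of them may change these cells while the other is still computing. The iteration (\ref{sync}) does not cover this situation. \qed
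\end{example}

\section{Iterative scaling with outdated margins}\label{secAlg}

Time runs in steps $t=0,1,\dots$, and $\bd^{(t)}$ is the table after step $t$. A \emph{schedule} is a sequence of updates $n=1,2,\dots$. Update $n$ has a column $j(n)$ and an exponent $\eta_n>0$, and it \emph{involves} the cells $i$ with $a_{ij(n)}>0$. For each such cell, it has a reading time $r_{in}\geq0$ and a writing time $w_{in}$. It is only required that
$$\max_i r_{in}<\min_i w_{in},$$
and that finitely many updates begin reading before any given time. The \emph{weight} of update $n$ at cell $i$ is $\alpha_{in}=\eta_na_{ij(n)}$.

\begin{center}\textbf{Asynchronous Iterative Proportional Fitting Algorithm A-IPF($\gamma,\bx$):}\end{center}
\begin{itemize}
\item[] \textit{Input:} $\A$; $\bb=\gamma\A\tr\bq$; $\bx$; a schedule.
\item \textit{Initialize:} take $\bd^{(0)}>\boldsymbol 0$ with $\mathbf D\log\bd^{(0)}=\mathbf D\log\bx$.
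\item \textit{Read:} update $n$ computes the margin $m_n=\sum_i a_{ij(n)}\delta_i^{(r_{in})}$.
\item \textit{Write:} for $t\geq1$ and every cell $i$,
$$\delta_i^{(t)}=\delta_i^{(t-1)}\prod_{n:\,w_{in}=t}\bigl[b_{j(n)}/m_n\bigr]^{\alpha_{in}}.$$
\end{itemize}

The number $m_n$ need not be the margin of any table that was ever stored. The intermediate tables may also leave the model, since some updates are only partly written. It is assumed, however, that no multiplication is lost.

Let $\omega_i(t)=\sum_{n:\,w_{in}=t}\alpha_{in}$ be the weight written to cell $i$ at step $t$. The \emph{load} and the \emph{lag} of update $n$ at cell $i$ are
\begin{equation}\label{load}
\ell_{in}=\sum_{t=r_{in}+1}^{w_{in}}\omega_i(t),\qquad d_{in}=\#\{t:\ r_{in}<t<w_{in},\ \omega_i(t)>0\}.
\end{equation}
Put
$$L_0=1,\qquad L_d=\Bigl(\frac d{d+1}\Bigr)^d\quad(d\geq1),\qquad L_\infty=1/e.$$
The sequence $1,\frac12,\frac49,\dots$ decreases to $L_\infty$.

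\begin{theorem}\label{main}
Assume that
\begin{itemize}
\item[(C1)] for every cell $i$ there is a $d_i\in\{0,1,\dots,\infty\}$ such that $d_{in}\leq d_i$ and $\ell_{in}\leq L_{d_i}$ for all updates $n$ involving $i$;
\item[(C2)] $\sum_{n:\,j(n)=j}\eta_n=\infty$ for every column $j$.
\end{itemize}
Then $\bd^{(t)}$ converges to the unique minimizer $\bd^*$ of $\Dv(\bz,\bd^{(0)})$ over $\bz\in\mathcal Z$, and
\begin{equation}\label{budget}
\sum_{n=1}^\infty\eta_n\Dv(b_{j(n)},m_n)\leq\Dv(\bd^*,\bd^{(0)}).
\end{equation}
If $\mathcal Z$ contains a positive vector, then $\bd^*$ is positive and is the unique solution of (\ref{system}).
\end{theorem}

In the iteration (\ref{sync}), all lags are zero and the load at a cell is its row sum divided by $\|\A\|$. Theorem \ref{main} therefore contains the theorem of Klimova (2023). At the other extreme, (C1) holds whenever all loads are at most $1/e$, however long the updates take. The bound (\ref{budget}) is the one known for (\ref{sync}), with no extra term for the delays. Since the limit is unchanged, A-IPF($\gamma,\bx$) can serve as the core step of G-IPF.

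The algorithm also recovers from finitely many errors, and under a regular schedule it converges geometrically.

\begin{corollary}\label{faulty}
The conclusions of Theorem \ref{main}, except (\ref{budget}), remain true if finitely many of the $m_n$ are replaced by arbitrary positive numbers.
\end{corollary}

\begin{theorem}\label{geom}
Assume (C1), that $\mathcal Z$ contains a positive vector, and that $\inf_n\eta_n>0$. Suppose there is an integer $B$ such that the reading and writing times of any one update differ by at most $B$, and every interval $[t,t+B]$, $t\geq0$, contains a complete update of each column. Then $\|\bd^{(t)}-\bd^*\|\leq C\rho^t$ for some $C$ and $\rho<1$, which may depend on the problem and the schedule.
\end{theorem}

\section{Optimality of the bounds on the load}\label{secOpt}

If there is one cell and every update is delayed by one step, the algorithm is the linear recursion $x(t+1)=x(t)-p\,x(t-1)$ on the logarithmic scale. It converges for all $0<p<1$, whereas (C1) allows only $p\leq1/4$. One might conclude that (C1) is too cautious, but five cells are enough to show that it is not.

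\begin{theorem}\label{sharp}
Let $d\in\{0,1,\dots,\infty\}$ and $L>L_d$. There are a non-negative integer $5\times4$ matrix of full column rank and a periodic schedule with the following properties. The schedule has a constant exponent, uses every column, and has lags at most $d$ and loads at most $L$. For every $\gamma>0$ and $\bq>\boldsymbol 0$, the sequence $\bd^{(t)}$ is unbounded for a non-empty open set of starting tables (taking $\bx=\bd^{(0)}$).
\end{theorem}

In that schedule the columns take turns. The same threshold holds for the most regular delayed scheme, in which all columns are updated at every step:
\begin{equation}\label{delayed}
\delta_i^{(t+1)}=\delta_i^{(t)}\prod_{j=1}^J\left[\frac{b_j}{A_j\tr\bd^{(t-d)}}\right]^{\eta a_{ij}},\qquad t\geq0.
\end{equation}
As usual for a delay equation, the initial value is a history $\bd^{(-d)},\dots,\bd^{(0)}$ of positive tables.

\begin{theorem}\label{uniform}
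Let $d\geq1$ be an integer and $\eta>0$. The recursion (\ref{delayed}) converges for every non-negative $\A$ with $\|\A\|\leq1$, every positive $\bb=\gamma\A\tr\bq$ and every initial history if and only if
$$\eta\leq\frac{d^d}{(d+1)^{d+1}}.$$
For each larger $\eta$, it has a non-constant periodic solution for some such $\A$, with rational entries and full column rank, and some $\bq>\boldsymbol 0$.
\end{theorem}

\section{An example of asynchronous fitting}\label{secEx}

Return to Example \ref{exVac}. Each of two processors updates its own column indefinitely and finishes one update before it begins the next. Suppose that, at a shared cell, at most $k\geq1$ writings by one processor fall in any interval $(r_{in},w_{in}]$ of the other. Put $p=L_k/(k+1)$, and use the exponent $p/2$ for the first column and $p$ for the second.

All weights at cells 2 and 3 are at most $p$. The lags there are at most $k$, and the loads are at most $L_k$. Cells 1 and 4 have lag zero and loads $3p/2$ and $p$, both less than one. Hence Theorem \ref{main} applies. For $k=1$, the exponents are $1/8$ and $1/4$, compared with $1/3$ in (\ref{sync}). For the data $\bq=(80,12,44,64)\tr/200$ of Klimova (2023), with $\bx=\boldsymbol 1$ and $\gamma\approx1.046$ equal to the adjustment factor, every such run converges to the MLE, approximately $(0.373,0.145,0.202,0.280)\tr$.

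The same count applies to a 0-1 matrix with row sums at most $K$ and one processor for each column. The loads are then at most $\eta(1+k(K-1))$. The exponent $\eta=1/\{e(1+k(K-1))\}$ is therefore safe, whatever the numbers of cells and columns.

\section{Conclusion}\label{secCon}

Iterative scaling for general log-linear models does not need current margins. It suffices that each column receives an infinite total exponent and that the load at each cell stays within a constant between $1/e$ and $1$, determined by the lag. The constants are optimal over the class of non-negative design matrices, although an individual matrix may tolerate more. The results concern convergence. Whether an asynchronous run saves computing time depends on the cost of waiting and was not studied here.

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bauschke, H.~H., and Borwein, J.~M. (1997). Legendre functions and the method of random Bregman projections. \emph{Journal of Convex Analysis}, 4, 27--67.

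Bertsekas, D.~P., and Tsitsiklis, J.~N. (1989). \emph{Parallel and Distributed Computation: Numerical Methods}. Prentice Hall.

Byrne, C.~L. (1996). Block-iterative methods for image reconstruction from projections. \emph{IEEE Transactions on Image Processing}, 5, 792--794.

Censor, Y., and Segman, J. (1987). On block-iterative entropy maximization. \emph{Journal of Information and Optimization Sciences}, 8, 275--291.

Chraibi, S., Iutzeler, F., Malick, J., and Rogozin, A. (2024). Delay-tolerant distributed Bregman proximal algorithms. \emph{Optimization Methods and Software}.

Csisz\'ar, I. (1975). $I$-divergence geometry of probability distributions and minimization problems. \emph{Annals of Probability}, 3, 146--158.

Curran, J.~R., and Clark, S. (2003). Investigating GIS and smoothing for maximum entropy taggers. \emph{Proceedings of EACL}.

Darroch, J.~N., and Ratcliff, D. (1972). Generalized iterative scaling for log-linear models. \emph{Annals of Mathematical Statistics}, 43, 1470--1480.

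Elsner, L., Koltracht, I., and Neumann, M. (1990). On the convergence of asynchronous paracontractions with application to tomographic reconstruction from incomplete data. \emph{Linear Algebra and its Applications}, 130, 65--82.

Erbe, L.~H., and Zhang, B.~G. (1989). Oscillation of discrete analogues of delay equations. \emph{Differential and Integral Equations}, 2, 300--309.

Gy\H{o}ri, I., and Ladas, G. (1991). \emph{Oscillation Theory of Delay Differential Equations with Applications}. Clarendon Press.

Klimova, A. (2023). A geometric power analysis for general log-linear models. arXiv:2310.10271.

Klimova, A., and Rudas, T. (2015). Iterative scaling in curved exponential families. \emph{Scandinavian Journal of Statistics}, 42, 832--847.

Lemley, H. (2026). When does BDRS converge? Counterexamples and convergence theorems for matrix scaling and optimal transport. arXiv:2612.15340.

Mania, H., Pan, X., Papailiopoulos, D., Recht, B., Ramchandran, K., and Jordan, M.~I. (2017). Perturbed iterate analysis for asynchronous stochastic optimization. \emph{SIAM Journal on Optimization}, 27, 2202--2229.

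Niu, F., Recht, B., R\'e, C., and Wright, S.~J. (2011). Hogwild!: A lock-free approach to parallelizing stochastic gradient descent. \emph{Advances in Neural Information Processing Systems}, 24.

Raus, M., Elshiaty, Y., and Petra, S. (2024). Accelerated Bregman divergence optimization with SMART: an information geometric point of view. arXiv:2401.05196.

von Lindheim, J., and Steidl, G. (2023). Generalized iterative scaling for regularized optimal transport with affine constraints: application examples. arXiv:2305.07071.

Wang, G. (2026). Sharp $O(1/k)$ convergence rate for the Sinkhorn algorithm via a local analysis. arXiv:2606.28973.

\endgroup

\appendix
\section{Appendix: Convergence of the A-IPF($\gamma,\bx$) algorithm}

The first lemma concerns a single cell, so the index $i$ is dropped.

\begin{lemma}\label{cell}
Let $d\in\{0,1,\dots,\infty\}$. Consider finitely many weights $\alpha_n>0$ and integer times $0\leq r_n<w_n\leq T$ whose lags and loads (\ref{load}) are at most $d$ and $L_d$, respectively. For arbitrary real numbers $x(0)$ and $u_n$, put $x(t)=x(t-1)+\sum_{n:\,w_n=t}\alpha_nu_n$. Then
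\begin{equation}\label{cellineq}
e^{x(T)}-e^{x(0)}\leq\sum_n\alpha_ne^{x(r_n)}\bigl(e^{u_n}-1\bigr).
\end{equation}
\end{lemma}

\begin{proof}
For $0\leq s\leq T$, define $g_s(t)=0$ for $t<s$, $g_s(s)=1$, and
\begin{equation}\label{fund}
g_s(t)=g_s(t-1)-\sum_{n:\,w_n=t}\alpha_ng_s(r_n),\qquad t>s.
\end{equation}

\emph{Step 1: $g_s\geq0$.} If $d=0$ and $w_n=t>s$, then $g_s(r_n)$ equals either $0$ or $g_s(t-1)$. By induction, $g_s(t)\geq(1-\omega(t))g_s(t-1)\geq0$.

For $1\leq d<\infty$, put $c=(1+1/d)^{d+1}$, so that $cL_d/(d+1)=1/d$. At most $d+1$ steps in $(r_n,w_n]$ have $\omega>0$. The arithmetic--geometric mean inequality thus gives
\begin{equation}\label{prod}
\prod_{\tau=r_n+1}^{w_n}(1+c\,\omega(\tau))\leq\Bigl(1+\frac{cL_d}{d+1}\Bigr)^{d+1}=c.
\end{equation}
For $d=\infty$, put $c=e$. The product is then at most $\exp(cL_\infty)=c$.

It follows by induction on $t>s$ that $g_s(t)\geq g_s(t-1)/(1+c\,\omega(t))$. Indeed, let $w_n=t$. Either $g_s(r_n)=0$, or the induction hypothesis and (\ref{prod}) give
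$$g_s(r_n)\leq g_s(t-1)\prod_{\tau=r_n+1}^{t-1}(1+c\,\omega(\tau))\leq\frac{c\,g_s(t-1)}{1+c\,\omega(t)}.$$
Substituting this bound in (\ref{fund}) completes the induction.

\emph{Step 2: a convex combination.} Put $v_n=x(r_n)+u_n$. Then
$$x(t)=x(t-1)-\sum_{n:\,w_n=t}\alpha_nx(r_n)+\sum_{n:\,w_n=t}\alpha_nv_n,$$
and, by linearity,
$$x(t)=g_0(t)x(0)+\sum_n\alpha_ng_{w_n}(t)v_n.$$
The choice $x(0)=1$, $u_n=0$ shows that the coefficients sum to one. They are non-negative by Step 1, so Jensen's inequality yields
\begin{equation}\label{jensen}
e^{x(t)}\leq g_0(t)e^{x(0)}+\sum_n\alpha_ng_{w_n}(t)e^{v_n}.
\end{equation}

\emph{Step 3: summation.} Sum (\ref{fund}) over $s<t\leq T$ and note that $g_s(r_k)=0$ when $w_k\leq s$. This gives
$$g_s(T)+\sum_k\alpha_kg_s(r_k)=1\qquad\mbox{for every }s.$$
Now add (\ref{jensen}) at $t=T$ and, for each $k$, $\alpha_k$ times (\ref{jensen}) at $t=r_k$. The result is
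$$e^{x(T)}+\sum_k\alpha_ke^{x(r_k)}\leq e^{x(0)}+\sum_n\alpha_ne^{v_n},$$
which is (\ref{cellineq}).
\end{proof}

Number the updates so that $\bar r_n=\max_ir_{in}$ is non-decreasing. If $w_{ik}\leq r_{in}$, then $\bar r_k<\bar r_n$, and hence $k<n$. An update thus sees only the writings of updates with smaller numbers. Put
$$u_n=\log(b_{j(n)}/m_n),\qquad\tilde\delta_i^{(n)}=\delta_i^{(0)}\exp\Bigl(\sum_{k\leq n}\alpha_{ik}u_k\Bigr).$$
The table $\bt^{(n)}$ would result if only the first $n$ updates were carried out. Auxiliary sequences of this kind are standard in asynchronous optimization (Mania et al., 2017).

\begin{lemma}\label{improve}
Under (C1), for all $\bz\in\mathcal Z$ and all $n$,
$$\Dv(\bz,\bt^{(n)})+\sum_{k\leq n}\eta_k\Dv(b_{j(k)},m_k)\leq\Dv(\bz,\bd^{(0)}).$$
\end{lemma}

\begin{proof}
Delete the updates after the $n$th. This changes no value read by the remaining updates and increases no lag or load. Apply Lemma \ref{cell} to the logarithm of each cell and sum over the cells:
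\begin{equation}\label{general}
\Dv(\bz,\bt^{(n)})-\Dv(\bz,\bd^{(0)})\leq\sum_{k\leq n}\sum_i\alpha_{ik}\bigl[\delta_i^{(r_{ik})}(e^{u_k}-1)-z_iu_k\bigr].
\end{equation}
With $j=j(k)$, the inner sum equals $\eta_k(b_j-m_k-b_ju_k)=-\eta_k\Dv(b_j,m_k)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Lemma \ref{improve}, the sequence $\bt^{(n)}$ is bounded and $\sum_n\eta_n\Dv(b_{j(n)},m_n)<\infty$. Further,
$$\Dv(b,be^{-u})=b(u-1+e^{-u})\geq b\min(u^2,|u|)/3.$$
Write $|u_n|=v_n+y_n$, where $v_n=|u_n|$ if $|u_n|\leq1$ and $v_n=0$ otherwise. Then
\begin{equation}\label{sums}
\sum_n\eta_nv_n^2<\infty,\qquad\sum_n\eta_ny_n<\infty.
\end{equation}
Below, $C$ denotes constants that do not depend on $n$.

\emph{Step 1: overlapping updates.} Say that $k$ and $n$ overlap at cell $i$ if both involve $i$ and the intervals $(r_{ik},w_{ik}]$ and $(r_{in},w_{in}]$ intersect. The updates overlapping $n$ at $i$ have total weight at most $2$ at that cell. Indeed, those with $w_{ik}\leq w_{in}$ contribute at most $\ell_{in}\leq1$. The others satisfy $r_{ik}<w_{in}<w_{ik}$, so they are all counted in the load of the last of them to write.

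Let $O(n)$ be the set of updates that overlap $n$ at some cell, including $n$ itself. It is finite, and $\sum_{k\in O(n)}\eta_k\leq C$. Moreover, $k\in O(n)$ if and only if $n\in O(k)$, and therefore $\min O(n)\to\infty$. Put $s_n=\sum_{k\in O(n)}\eta_k|u_k|$. By the Cauchy--Schwarz inequality and (\ref{sums}),
$$s_n\leq C\Bigl(\sum_{k\in O(n)}\eta_kv_k^2\Bigr)^{1/2}+\sum_{k\in O(n)}\eta_ky_k\to0.$$
Using $v_n\leq1$, $2v_nv_k\leq v_n^2+v_k^2$ and the symmetry of overlap, one also obtains
\begin{equation}\label{cross}
\sum_n\eta_n|u_n|s_n\leq(\sup_ns_n)\sum_n\eta_ny_n+C\sum_k\eta_ky_k+C\sum_n\eta_nv_n^2<\infty.
\end{equation}

\emph{Step 2: one update.} Let $j=j(n)$. For a cell $i$ involved in $n$,
$$\log\tilde\delta_i^{(n-1)}-\log\delta_i^{(r_{in})}=\sum_{k<n:\ w_{ik}>r_{in}}\alpha_{ik}u_k.$$
Every $k$ in this sum overlaps $n$, because $r_{ik}\leq\bar r_n<w_{in}$. As $\bt^{(n)}$ and $s_n$ are bounded,
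\begin{equation}\label{stale}
|A_j\tr\bt^{(n-1)}-m_n|\leq Cs_n.
\end{equation}
For any $\bz\geq\boldsymbol 0$, it follows from (\ref{stale}) and $\eta_n|u_n|\leq s_n$ that
\begin{align}
\Dv(\bz,\bt^{(n)})-\Dv(\bz,\bt^{(n-1)})&=\sum_i\tilde\delta_i^{(n-1)}(e^{\alpha_{in}u_n}-1)-\eta_nu_nA_j\tr\bz\nonumber\\
&\leq\eta_nu_n(m_n-A_j\tr\bz)+C\eta_n|u_n|s_n\nonumber\\
&\leq\eta_n|u_n|\,|b_j-A_j\tr\bz|+C\eta_n|u_n|s_n.\label{onestep}
\end{align}
The last line uses $u_n(m_n-b_j)\leq0$.

\emph{Step 3: convergence of $\bt^{(n)}$.} Let $\bz$ be a cluster point of $\bt^{(n)}$, and let $\mathcal J=\{j:A_j\tr\bz\neq b_j\}$. By (\ref{stale}), there is a $\kappa>0$ such that, for all large $n$,
\begin{equation}\label{kappa}
j(n)\in\mathcal J\ \mbox{ and }\ \Dv(\bz,\bt^{(n-1)})\leq\kappa\quad\Longrightarrow\quad|u_n|\geq\kappa.
\end{equation}
By (\ref{sums}), the sum of $\eta_n|u_n|$ over the $n$ with $|u_n|\geq\kappa$ is finite. Together with (\ref{cross}) and (\ref{onestep}), this gives a summable sequence $\varepsilon_n\geq0$ such that, for large $n$,
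$$\Dv(\bz,\bt^{(n-1)})\leq\kappa\quad\Longrightarrow\quad\Dv(\bz,\bt^{(n)})\leq\Dv(\bz,\bt^{(n-1)})+\varepsilon_n.$$
Along a subsequence converging to $\bz$, the quantity $\Dv(\bz,\bt^{(n)})+\sum_{k>n}\varepsilon_k$ tends to zero. Once it is below $\kappa$, it bounds all later divergences, by induction. Hence $\Dv(\bz,\bt^{(n)})\to0$ and $\bt^{(n)}\to\bz$.

By (\ref{kappa}), all late updates with $j(n)\in\mathcal J$ now have $|u_n|\geq\kappa$, so their exponents have a finite sum. By (C2), $\mathcal J$ is empty. The limit, denoted by $\bd^*$ from now on, therefore belongs to $\mathcal Z$.

\emph{Step 4: the stored tables.} Let $n(t)$ be the number of updates with $\bar r_n<t$, so that $n(t)\to\infty$. The difference $\log\tilde\delta_i^{(n(t))}-\log\delta_i^{(t)}$ is the sum of $\alpha_{ik}u_k$ over the $k\leq n(t)$ with $w_{ik}>t$. These updates overlap one another at $i$. If there are any, the difference is at most $Cs_k$ in absolute value, where $k$ is any one of them. Since $w_{ik}>t$ forces $k\to\infty$ as $t\to\infty$, it follows that $\bd^{(t)}\to\bd^*$.

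\emph{Step 5: the limit.} This step is the argument of Csisz\'ar (1975). The vector $\log\bt^{(n)}-\log\bd^{(0)}$ lies in the column span of $\A$, so $\Dv(\bz,\bd^{(0)})-\Dv(\bz,\bt^{(n)})$ is the same for all $\bz\in\mathcal Z$. Comparing any $\bz\in\mathcal Z$ with $\bd^*$ and letting $n\to\infty$ gives
$$\Dv(\bz,\bd^{(0)})=\Dv(\bz,\bd^*)+\Dv(\bd^*,\bd^{(0)}).$$
Thus $\bd^*$ is the unique minimizer, and (\ref{budget}) follows from Lemma \ref{improve}.

If some $\bz\in\mathcal Z$ is positive, then $\Dv(\bz,\bd^*)<\infty$ forces $\bd^*>\boldsymbol 0$, and (ii) holds by continuity. Any other solution $\bd$ of (\ref{system}) satisfies $(\bd-\bd^*)\tr(\log\bd-\log\bd^*)=0$, so it equals $\bd^*$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{faulty}]
Lemma \ref{cell} allows arbitrary $u_k$, so (\ref{general}) still holds. The exceptional updates add at most a constant, independent of $n$, to the bound in Lemma \ref{improve}. The boundedness of $\bt^{(n)}$ and (\ref{sums}) follow as before. The remaining steps need (\ref{stale}) only for large $n$.
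\end{proof}

\begin{proof}[Proof of Theorem \ref{geom}]
Condition (C2) holds, so $\bd^{(t)}\to\bd^*>\boldsymbol 0$, and $\sum_nu_n^2<\infty$ by (\ref{sums}). By (C1), the exponents and the number of writings at any one step are bounded. Say that update $n$ starts at $\min_ir_{in}$. Let $R(t)$ be the sum of $u_n^2$ over the updates starting at or after $t$, and put $Q=R(t-B)-R(t+B+1)$. Below, $t$ is large and the implied constants do not depend on it.

Let $\hat\bd$ be obtained from $\bd^{(t)}$ by completing all updates started before $t$. Then $\bd^{(s)}=\hat\bd+O(\sqrt Q)$ for $t\leq s\leq t+B$. Each column has a complete update in this interval, and hence $\A\tr\hat\bd=\bb+O(\sqrt Q)$. Also, $\log\hat\bd-\log\bd^*=\A\boldsymbol\beta$ for some $\boldsymbol\beta=O(\|\hat\bd-\bd^*\|)$. Therefore
$$\|\hat\bd-\bd^*\|^2=O\bigl((\hat\bd-\bd^*)\tr\A\boldsymbol\beta\bigr)=O\bigl(\sqrt Q\,\|\hat\bd-\bd^*\|\bigr),$$
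and so
\begin{equation}\label{errbound}
\bd^{(s)}=\bd^*+O(\sqrt Q),\qquad t\leq s\leq t+B.
\end{equation}

Now repeat the proof of Lemma \ref{improve} from time $t$ on, for $\bz=\bd^*$ and large $n$. Keep only the writings after $t$, and replace any reading time earlier than $t$ by $t$, leaving the $u_k$ unchanged. No lag or load increases. In (\ref{general}), with $\bd^{(t)}$ in place of $\bd^{(0)}$, an update starting at or after $t$ contributes $-\eta_k\Dv(b_{j(k)},m_k)$. The number of other contributing updates is bounded, and each contributes $O(Q)$ by (\ref{errbound}). Since $\Dv(\bd^*,\bd^{(t)})=O(Q)$, letting $n\to\infty$ gives $R(t)\leq CQ$. Consequently,
$$R(t+B+1)\leq\frac C{1+C}\,R(t-B).$$
Thus $R$ decreases geometrically, and (\ref{errbound}) completes the proof.
\end{proof}

\section{Appendix: Failure of convergence above the bounds}

Both constructions start from a classical fact (Erbe and Zhang, 1989), whose short proof is included.

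\begin{lemma}\label{osc}
If $0\leq d<\infty$ and $p>L_d/(d+1)$, then no solution of $y(t+1)=y(t)-p\,y(t-d)$ is positive for all large $t$.
\end{lemma}

\begin{proof}
For $d=0$ this is clear, as $p>1$. For $d\geq1$, suppose $y$ is eventually positive and let $\mu=\limsup y(t+1)/y(t)\in[0,1]$. From $y(t+1)/y(t)=1-p\,y(t-d)/y(t)$, it follows that $\mu>0$ and $\mu\leq1-p\mu^{-d}$. Hence $p\leq\mu^d(1-\mu)\leq d^d/(d+1)^{d+1}$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
Since $L_d\downarrow L_\infty$, it suffices to treat finite $d$. Put $p=L/(d+1)$, and let $y$ solve the equation of Lemma \ref{osc} for $t\geq d$, with $y(0)=\dots=y(d)=1$. This solution takes a negative value. Indeed, for $d=0$ one has $y(1)=1-p<0$. For $d\geq1$, if the first non-positive value is zero, the next one is negative. Fix $N\geq1$ with $y(N+d)=-\sigma<0$. Choose integers $M\geq4(1+2/\sigma)/p$ and $K\geq2pM$, and set
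$$\A=\begin{pmatrix}K&1&K&0\\1&K&0&K\\1&0&0&0\\0&1&0&0\\1&1&0&0\end{pmatrix},\qquad\eta_n=p/K.$$

The first half of a period has two phases. In the first, column 1 is updated $M$ times in succession, without delay. In the second, column 3 is updated $N$ times. Counting time from the beginning of this phase, these updates read at $k=0,\dots,N-1$ and write at $k+d+1$. The second half of the period is the same with columns 2 and 4. All lags are at most $d$, and all loads are at most $(d+1)p=L$.

Put $x_i=\log(\delta_i/(\gamma q_i))$. In an undelayed update of column $j$,
$$-u=\log\sum_i\pi_{ij}e^{x_i},\qquad\pi_{ij}=a_{ij}q_i/(A_j\tr\bq),\qquad\sum_i\pi_{ij}=1.$$
Suppose that, at the beginning of a period, $x_2=\max_ix_i=P$, where $P>4\max(|\log\pi_{21}|,|\log\pi_{12}|)$. This holds on a set with non-empty interior.

As long as $x_2\geq P/2$ and all $x_i\leq P$, an update of column 1 has $P/4\leq-u\leq P$. It increases no coordinate, lowers $x_2$ by at most $pP/K$, and lowers $x_1$ by at least $pP/4$. Because $K\geq2pM$, these conditions persist through all $M$ updates. At the end of the first phase,
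$$x_1\leq P-MpP/4\leq-2P/\sigma.$$
Column 3 involves only cell 1, and for it $u=-x_1$. The second phase therefore multiplies $x_1$ by $y(N+d)=-\sigma$. Now $x_1\geq2P$, while the other coordinates are at most $P$. The same argument applies to the second half of the period with cells 1 and 2 exchanged. Thus $\max_ix_i$ at least doubles in every half period.
\end{proof}

\begin{proof}[Proof of Theorem \ref{uniform}]
In (\ref{delayed}), the updates written at step $t+1$ can be regarded as reading at time $\max(t-d,0)$, with altered margins if $t<d$. The lags are at most $d$, and the loads are at most $(d+1)\eta$. Sufficiency follows from Corollary \ref{faulty}.

Now let $\eta>L_d/(d+1)$. In the periodic solution to be constructed, all margins follow one profile, shifted by one step from each column to the next. A cycle with such a rotational symmetry was used by Ma for a different scaling algorithm; see Lemley (2026).

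\emph{Step 1: an overshoot.} Take a transcendental $p$ with $L_d/(d+1)<p<\min(\eta,1)$. Put $y(t)=-1+p(t+\frac12)$ for $t\leq0$, and
$$y(t+1)=y(t)-p\max\{y(t-d),-1\},\qquad t\geq0.$$
As long as $y$ has been increasing, $y(t)$ is a polynomial in $p$ with rational coefficients and constant term $-1$, so it is not zero. By Lemma \ref{osc} applied to $-y$, the sequence cannot stay negative. Let $t_1$ be the first time with $y(t_1)>0$, and put $S=t_1+d$ and $h=y(S)$. Then $y$ increases strictly up to time $S$, and $0<y(S+1)<h$. These finitely many strict inequalities survive a small change of $p$. One may therefore assume instead that $\kappa=p/\eta<1$ is rational.

\emph{Step 2: a periodic profile.} Choose an integer $T$ and numbers $\sigma>0$ and $h_1$ with
$$h-pT\min\{y(t_1),y(S+1)\}<-1,\qquad\sigma T<h-y(S+1),\qquad y(S+1)<h_1<h.$$
Define an $N$-periodic sequence $\lambda$ as follows. For $0\leq t\leq S$, put $\lambda(t)=y(t)$. On $\mathcal C=\{S+1,\dots,N-1\}$, let $\lambda$ be non-increasing, with decrements at most $\sigma$, beginning with at least $T$ terms $h_1$ and ending with at least $d+1$ terms $-1$. Inserting further terms from $[-1,h_1]$ in monotone order preserves these properties. Hence $N$ and $\lambda$ can be chosen so that $\lambda$ sums to zero over a period. The equations
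\begin{equation}\label{theta}
\theta(0)=y(0),\qquad\theta(t+1)=\theta(t)-p\lambda(t-d)
\end{equation}
then define an $N$-periodic sequence, and $\theta(t)=y(t)$ for $-1\leq t\leq S+1$.

On $[S,N-1]$, the sequence $\theta$ first decreases and afterwards does not decrease. Since $\theta(S+T)<-1$ and $\theta(N-1)=y(-1)<-1$, it follows that $\theta\leq y(S+1)$ on $\mathcal C$ and that $\theta<-1$ on $[S+T,N-1]$. Consequently,
\begin{equation}\label{P1}
\theta=\lambda\ \mbox{ on }\{0,\dots,S\},\qquad\theta<\lambda<h\ \mbox{ on }\mathcal C.
\end{equation}
Moreover,
\begin{equation}\label{P2}
\lambda(s)-h+\theta(S+\tau)<\lambda(s+\tau)\qquad\mbox{for }s\in\mathcal C,\ \tau\not\equiv0\pmod N.
\end{equation}
To check this, take $0\leq S+\tau\leq N-1$ and note that $\lambda\geq-1$ everywhere.
\begin{itemize}
\item If $\tau\geq T$, the left side is less than $-1$.
\item If $0<\tau<T$, the left side is less than $\lambda(s)-\sigma T\leq\lambda(s+\tau)$.
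\item If $\tau<0$ and $s+\tau\in\mathcal C$, then $\lambda(s+\tau)\geq\lambda(s)$ and $\theta(S+\tau)<h$.
\item If $\tau<0$ and $s+\tau\leq S$, then $\lambda(s+\tau)=y(s+\tau)>\theta(S+\tau)$ and $\lambda(s)<h$.
\end{itemize}

\emph{Step 3: the matrix.} Index the columns by the residues $g$ modulo $N$, and let $\varepsilon>0$ be a small rational number with $\kappa(1+\varepsilon)\leq1$. For each $g$, take a cell $g$ whose only non-zero entry is $\kappa$, in column $g$. For each $g$ and $s\in\mathcal C$, take a cell $(g,s)$ with the entry $\kappa$ in column $g$ and the entry $\kappa\varepsilon$ in column $g+S-s$. This matrix has full column rank and equal column sums, so $\bb=\boldsymbol 1$ for a constant positive $\bq$. For $\Lambda>0$ and real numbers $c_s$, put
\begin{align*}
\log\delta_g^{(t)}&=\Lambda\theta(t-g),\\
\log\delta_{(g,s)}^{(t)}&=\Lambda\bigl[c_s+\theta(t-g)+\varepsilon\theta(t-g-S+s)\bigr].
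\end{align*}
By (\ref{theta}) and the cyclic symmetry, these tables solve (\ref{delayed}) provided that
\begin{equation}\label{margin}
\Lambda^{-1}\log A_0\tr\bd^{(t)}=\lambda(t),\qquad t=0,\dots,N-1.
\end{equation}
The margin $A_0\tr\bd^{(t)}$ is a sum of terms $e^{\Lambda X}$ with fixed positive coefficients, where $X$ runs through
$$\theta(t),\qquad c_s+\theta(t)+\varepsilon\theta(t-S+s),\qquad c_s+\theta(S+t-s)+\varepsilon\theta(t)\qquad(s\in\mathcal C).$$
Take $c_s=\lambda(s)-h-\varepsilon\theta(s)$. By (\ref{P1}) and (\ref{P2}), if $\varepsilon$ is small enough, then for each $t$ exactly one $X$ equals $\lambda(t)$ and the others are smaller. It is the first expression for $t\leq S$, and the third, with $s=t$, for $t\in\mathcal C$. Fix such an $\varepsilon$.

\emph{Step 4: an exact solution.} Regard $\boldsymbol v=(\lambda(0),\dots,\lambda(S),(c_s)_{s\in\mathcal C})$ as unknown, and denote its value above by $\boldsymbol v_0$. Keep $\theta(0)$ and $\lambda(S+2),\dots,\lambda(N-1)$ fixed. Determine $\lambda(S+1)$ by the condition that $\lambda$ sums to zero, and $\theta$ by the recursion in (\ref{theta}).

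Let $F_\Lambda(\boldsymbol v)\in\mathbb R^N$ be the difference between the two sides of (\ref{margin}). On a small closed ball around $\boldsymbol v_0$, as $\Lambda\to\infty$, the map $F_\Lambda$ converges uniformly to the affine map $F$ with components
$$\theta(t)-\lambda(t)\quad(0\leq t\leq S),\qquad c_t+\theta(S)+\varepsilon\theta(t)-\lambda(t)\quad(t\in\mathcal C).$$
Here $F(\boldsymbol v_0)=\boldsymbol 0$. For $t\leq S$, the value $\theta(t)$ involves only unknowns $\lambda(s)$ with $s<t$. The linear part $\mathbf H$ of $F$ is therefore triangular with diagonal entries $\pm1$.

For large $\Lambda$, the continuous map $\boldsymbol v\mapsto\boldsymbol v_0-\mathbf H^{-1}(F_\Lambda-F)(\boldsymbol v)$ sends the ball into itself. By Brouwer's theorem it has a fixed point, and at that point $F_\Lambda=\boldsymbol 0$. If the ball is small, the corresponding $\lambda$ is still non-constant. This gives a non-constant periodic solution of (\ref{delayed}).
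\end{proof}

\end{document}
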